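\documentclass[10pt,a4paper]{article}
\usepackage[margin=68pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\be}{\boldsymbol{\eta}}
\DeclareMathOperator{\SPAN}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Robust Linear Regression up to the $45^\circ$ Limit -\\ A Greedy Approach with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Greedy Algorithm for Robust Denoising (GARD) of Papageorgiou, Bouboulis and Theodoridis fits a linear model by repeatedly discarding the observation with the largest Least-Squares residual. Its authors proved exact recovery if $\delta_s^2<\min_{u_i\neq0}|u_i|/(2\|\bu_0\|_2)$. Here $\bu_0$ is the $s$-sparse outlier vector and $\delta_s$ is the cosine of the smallest principal angle between the regressor and outlier subspaces. We show that, if the selection step uses accumulated squared residuals, the condition $\delta_s^2<1/2$ suffices for all outlier values. The extra cost is $O(n)$ per step, and no method can improve the constant. The new rule discards at most $\frac s4(1-\sqrt{1-2\delta_s^2})^2$ clean observations, and this count is optimal among all selection rules that are monotone in the past residuals. For the unmodified GARD, we determine the exact threshold for recovery in $s$ steps, prove exact recovery whenever $\delta_s^2\le 8/27$, and show that it can fail above $2\sqrt3-3\approx0.464$. Finally, an error bound under inlier noise is derived for the whole range $\delta_s^2<1/2$.
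\end{abstract}

\section{Introduction}
A few gross errors are enough to ruin a Least-Squares fit. One of the oldest remedies is to delete the observation that fits worst and to fit again. Its weakness is well known in Robust Statistics \cite{RL}: a group of outliers may attract the fit so strongly that clean observations are deleted in their place.

Sparse modeling has made it possible to say when such failures are excluded. One line of work uses $\ell_1$ minimization \cite{CT,MVC}, and another uses greedy or thresholding schemes \cite{PBT,BJK}. In \cite{PBT}, sequential deletion is cast as an Orthogonal Matching Pursuit (OMP) under the name GARD. The main theorem there guarantees exact recovery under a principal angle condition. That condition tightens as the outliers become more numerous or more unequal, and it can never hold for $(n/2)^{2/3}$ or more outliers among $n$ observations.

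In the present paper, we ask what the best possible theorem of this kind is, for a method that deletes one observation per Least-Squares fit and never takes one back. We change only the selection step of GARD, so that it remembers earlier residuals. Every angle above $45^\circ$ then gives exact recovery, in fewer than $5s/4$ steps for $s$ outliers. At $45^\circ$ the solution need not be unique. The bound on the number of wrong deletions is also sharp. In addition, we improve the guarantee for the original selection step, and prove that this step cannot reach $45^\circ$.

Section \ref{sec:prel} fixes the model and reviews the known guarantees. The algorithm is described in Section \ref{sec:alg} and the results are stated in Section \ref{sec:theory}. Section \ref{sec:ex} works through an example and Section \ref{sec:concl} concludes. The theorems are proved in the appendices.

\textbf{Notations:} For $B\subseteq\{1,\dots,n\}$, we write $B^c$ for its complement, $\bv_B$ for the restriction of a vector to $B$, and $\I_B$ for the corresponding columns of the identity matrix. The norm $\|\cdot\|$ is Euclidean and $a_+=\max\{a,0\}$.

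\section{Preliminaries and related work}\label{sec:prel}
The observations follow the model
\begin{equation}\label{eq:model}
\by=\X\bt_0+\bu_0+\be,\qquad \|\be\|\le\epsilon_0,
\end{equation}
where $\X\in\Real^{n\times m}$ has full column rank. The outlier vector $\bu_0$ has entries $u_i$ and support $S$, with $|S|\le s$ for an integer $1\le s\le n$. Following \cite{MVC,PBT}, let
\[
\delta_s=\max\big\{\|\bv_B\|/\|\bv\| :\ \mathbf 0\ne\bv\in\SPAN(\X),\ |B|\le s\big\}.
\]
This is the cosine of the smallest principal angle between $\SPAN(\X)$ and the subspaces $\SPAN(\I_B)$, $|B|\le s$.

After $k$ steps, GARD holds a set $S_k=\{j_1,\dots,j_k\}$ and fits $\by$ by Least-Squares on the columns of $[\X\ \I_{S_k}]$. Equivalently, $\bt^{(k)}$ is fitted to the observations outside $S_k$. The residual $\br^{(k)}$ equals $\by-\X\bt^{(k)}$ outside $S_k$ and vanishes on $S_k$. The next index $j_{k+1}$ maximizes $|r_j^{(k)}|$. We call a selection \emph{false} if it is not in $S$. The guarantees below concern the case $\be=\mathbf 0$.

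\subsection{Greedy and thresholding methods}
\begin{itemize}
\item \textbf{GARD \cite{PBT}:}\\
Theorem 3 of \cite{PBT} gives exact recovery, with no false selection, if
\begin{equation}\label{eq:old}
\delta_s^2<\frac12\cdot\frac{\min_{i\in S}|u_i|}{\|\bu_0\|}.
\end{equation}
The later analysis in \cite{KK}, which dispenses with the noise level, keeps this condition. If $|S|=s$, the right side is at most $1/(2\sqrt s)$. Since always $\delta_s^2\ge s/n$, this forces $s<(n/2)^{2/3}$.

\item \textbf{General results on OMP \cite{Mo,Zhang,WS}:}\\
GARD is OMP for the matrix $\I-\mathbf P$, where $\mathbf P$ projects onto $\SPAN(\X)$. A suitable multiple of this matrix has restricted isometry constant of order $k$ at most $\delta_k^2/(2-\delta_k^2)$. Thus Mo's sharp bound $1/\sqrt{s+1}$ \cite{Mo} gives recovery in $s$ steps if $\delta_{s+1}^2<2/(1+\sqrt{s+1})$. Zhang \cite{Zhang} showed that extra steps permit a constant bound. In the improved form of Wang and Shim \cite{WS}, an isometry constant of $1/3$ at order $\lfloor16.4s\rfloor$ gives recovery in $\lceil15.4s\rceil$ steps. By Lemma \ref{lem:weights} below, this covers $\delta_s^2\le0.03$.

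\item \textbf{Hard thresholding (\textsc{Torrent}) \cite{BJK}:}\\
This method takes a bound $s$ as input and chooses the whole discarded set anew at each step. For the orthonormalized design, the convergence condition of \cite{BJK} reads $(1+\sqrt2)\delta_s^2<1-\delta_s^2$, that is, $\delta_s^2<1-1/\sqrt2\approx0.293$.
\end{itemize}

\subsection{Convex relaxation}
Least absolute deviations \cite{CT} is exact for all $s$-sparse outlier vectors if $\|\bv_B\|_1<\|\bv_{B^c}\|_1$ for every nonzero $\bv\in\SPAN(\X)$, where $B$ indexes the $s$ largest $|v_i|$. This holds when $\delta_s^2<1/2$, because with $t=\min_{i\in B}|v_i|$,
\[
t\|\bv_B\|_1\le\|\bv_B\|^2<\|\bv_{B^c}\|^2\le t\|\bv_{B^c}\|_1 .
\]
So the constant $1/2$ is available to linear programming, and we claim no novelty for that. Our contribution is to reach it with one Least-Squares fit and fewer than $5s/4$ rank-one updates, and to find the exact number of false selections that this requires.

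\section{GARD with Accumulated residuals (GARD-A)}\label{sec:alg}
Each observation carries a score, which starts at zero. The scores grow in proportion to the current squared residuals until one of them reaches $1$. That observation is selected and the model is refitted. The other observations keep their scores.

\begin{algorithm}[h]
\caption{: GARD with Accumulated residuals (GARD-A)}
\begin{algorithmic}
\STATE \textbf{Input}: $\X$, $\by$, tolerance $\epsilon\ge0$
\STATE Initialization: $k:=0$, $S_0:=\emptyset$, $c_i:=0$ for all $i$; compute $\bt^{(0)}$ and $\br^{(0)}$
\WHILE{$\|\br^{(k)}\|>\epsilon$}
\STATE $k:=k+1$
\STATE Selection: $\lambda_k:=\min\big\{(1-c_j)/(r_j^{(k-1)})^2:\ r_j^{(k-1)}\ne0\big\}$, attained at $j_k$
\STATE Update Scores: $c_i:=c_i+\lambda_k(r_i^{(k-1)})^2$ for all $i$
\STATE Update Support: $S_k:=S_{k-1}\cup\{j_k\}$
\STATE Update Solution: compute $\bt^{(k)}$ and $\br^{(k)}$ by Least-Squares on $[\X\ \I_{S_k}]$
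\ENDWHILE
\STATE \textbf{Output}: $\bt_*=\bt^{(k)}$, $\bu_*=\by-\X\bt_*-\br^{(k)}$
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily, and $\lambda_k=0$ is allowed. The scores cost $O(n)$ operations per step. The Cholesky implementation of \cite{PBT} applies unchanged, so a step has the same order of complexity as in GARD. When $\be=\mathbf 0$ we take $\epsilon=0$, and neither $s$ nor $\delta_s$ needs to be known.

\begin{remark}
Selecting an index when an accumulated quantity reaches a bound is the mechanism of the inverse scale space methods of Burger et al.\ \cite{BMBO} and of Moeller and Zhang \cite{MZ}. Those methods accumulate signed correlations. We accumulate squares, so that a quadratic inequality valid at each step can be summed over the run. The resulting charging argument is in the spirit of primal-dual covering algorithms \cite{BE}. Comparing the total scores of inliers and outliers is familiar from filtering in robust statistics \cite{DK}.
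\end{remark}

\section{Theoretical results}\label{sec:theory}
We first collect three lemmas. We then treat outliers alone, and finally add inlier noise.

\subsection{General results}
\begin{lemma}\label{lem:basic}
In both GARD and GARD-A, the matrix $[\X\ \I_{S_k}]$ has full column rank, and the algorithm stops within $n-m$ steps. After step $K$ of GARD-A,
\begin{equation}\label{eq:score}
c_i=\sum_{k=1}^K\lambda_k\big(r_i^{(k-1)}\big)^2\le1\quad\text{for all } i,\qquad c_j=1\quad\text{for } j\in S_K .
\end{equation}
Moreover, $\lambda_1>0$ and all $\lambda_k\ge0$.
\end{lemma}
\begin{proof}
The residual $\br^{(k-1)}$ is orthogonal to the columns of $[\X\ \I_{S_{k-1}}]$ but not to the new column. Hence the rank grows at each step, as in \cite[Lemma 1]{PBT}, and the residual vanishes once the rank is $n$. The other claims follow by induction from the choice of $\lambda_k$.
\end{proof}

\begin{lemma}\label{lem:weights}
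If $\beta_i\in[0,1]$ and $\sum_i\beta_i\le s$, then $\sum_i\beta_iv_i^2\le\delta_s^2\|\bv\|^2$ for all $\bv\in\SPAN(\X)$. In particular, $\|\bv_B\|^2\le t\delta_s^2\|\bv\|^2$ whenever $t\ge1$ and $|B|\le ts$.
\end{lemma}
\begin{proof}
The weighted sum is largest when $\beta$ is the indicator of the $s$ largest $|v_i|$. For the second claim, take $\beta_i=1/t$ on $B$ and zero elsewhere.
\end{proof}

The next lemma is the key estimate. It compares the residuals of clean observations with those of the outliers, even after some clean observations have been deleted.

\begin{lemma}\label{lem:key}
Let $\be=\mathbf 0$ and $d=\delta_s^2$. Let $W\subseteq S^c$ carry weights $\xi_j\in[0,1]$ with $\sum_{j\in W}\xi_j=xs$, where $x<1-d$. Let $R\subseteq S\cup\{j\in W:\xi_j=1\}$, and let $\br$ be the Least-Squares residual of $\by$ on $[\X\ \I_R]$. Then
\begin{align}
\sum_{j\in W}\xi_jr_j^2&\le\frac{d^2}{4(1-d-x)}\,\|\br_S\|^2,\label{eq:key1}\\
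\|\br\|^2&\le\frac{1-x}{1-d-x}\,\|\br_S\|^2.\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
Let $\bt$ be a fitted vector and put $\bv=\X(\bt-\bt_0)$, $T=S\setminus R$ and $C=(S\cup R)^c$. Then $\br_R=\mathbf 0$ and $\br_C=-\bv_C$. The normal equation $\langle\br,\bv\rangle=0$ therefore gives
\begin{equation}\label{eq:normal}
\|\bv_C\|^2=\langle\br_T,\bv_T\rangle\le\|\br_S\|\,\|\bv_T\| .
\end{equation}
Take $\beta_i=1-x$ on $S$, $\beta_j=\xi_j$ on $W$, and zero elsewhere. These weights sum to at most $s$, so $\sum_i(\beta_i-d)v_i^2\le0$ by Lemma \ref{lem:weights}. For $i\in R$ we have $\beta_i\ge1-x>d$, so those terms may be dropped. With \eqref{eq:normal}, what remains is
\[
\sum_{j\in W}\xi_jr_j^2+(1-d-x)\|\bv_T\|^2\le d\,\|\bv_C\|^2\le d\,\|\br_S\|\,\|\bv_T\| .
\]
Completing the square in $\|\bv_T\|$ proves \eqref{eq:key1}. The same display gives $\|\bv_T\|\le d\|\br_S\|/(1-d-x)$. Substituting this in \eqref{eq:normal} and using $\|\br\|^2=\|\br_S\|^2+\|\bv_C\|^2$ proves \eqref{eq:key2}.
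\end{proof}

\subsection{The presence of outliers only}
Throughout this subsection $\be=\mathbf 0$ and $\epsilon=0$. For $0<d<1/2$, define
\[
\varphi(d)=\tfrac14\big(1-\sqrt{1-2d}\,\big)^2<\tfrac14 .
\]
Our main result removes the dependence on $\bu_0$ from \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let $\by=\X\bt_0+\bu_0$, where $\bu_0$ has at most $s$ nonzero entries. If
\[
\delta_s^2<\tfrac12,
\]
then GARD-A returns $\bt_0$ and $\bu_0$ exactly. It makes at most $\varphi(\delta_s^2)\,s$ false selections, and hence stops in fewer than $5s/4$ steps.
\end{theorem}
The proof is in Appendix \ref{app:main}. To state the sense in which the count is optimal, we consider all algorithms obtained from GARD by replacing its selection step.

\begin{definition}
A selection rule is \emph{monotone} if, at step $k$, it never selects $i$ when some $j\notin S_{k-1}$ satisfies $|r_j^{(l)}|>|r_i^{(l)}|$ for all $l=0,\dots,k-1$.
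\end{definition}
The rule of GARD is monotone. So is that of GARD-A: it agrees with GARD at $k=1$, and for $k\ge2$ such a pair has $c_i<c_j\le1$ before the selection.

\begin{theorem}\label{thm:opt}
Let $s\ge1$.
\begin{itemize}
\item[(a)] There is a design with $\delta_s^2=1/2$ on which no method recovers $\bt_0$ for all $s$-sparse outlier vectors.
\item[(b)] Let $0<d<1/2$ and let $w$ be an integer with $1\le w<\varphi(d)s$. There is an instance with $s$ outliers and $\delta_s^2\le d$ on which every monotone rule makes at least $w$ false selections.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:opt}.

\begin{remark}
If $\varphi(d)s$ is not an integer, the worst-case number of false selections of GARD-A over designs with $\delta_s^2\le d$ is exactly $\lfloor\varphi(d)s\rfloor$, and no monotone rule does better. For small $d$ we have $\varphi(d)\sim d^2/4$. At an angle of $60^\circ$, that is $d=1/4$, there are fewer than $0.022s$ false selections.
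\end{remark}

We now turn to the algorithm of \cite{PBT} itself. Put $d_s=1/2$ for $s\le4$ and $d_s=2(\sqrt s-1)/s$ for $s\ge4$. For $d<1/2$, the inequality $\varphi(d)s<1$ is equivalent to $d<d_s$.

\begin{theorem}\label{thm:gard}
Let $\by=\X\bt_0+\bu_0$, where $\bu_0$ has at most $s$ nonzero entries.
\begin{itemize}
\item[(a)] If $\delta_s^2<d_s$, then GARD recovers $\bt_0$ and $\bu_0$ with no false selection. The constant $d_s$ cannot be increased for any $s$.
\item[(b)] If $\delta_s^2\le8/27$, then GARD recovers $\bt_0$ and $\bu_0$ in at most $27s/8$ steps.
\item[(c)] For every $d>2\sqrt3-3$ and all sufficiently large $s$, there is an instance with $\delta_s^2\le d$ on which GARD selects every clean observation, selects no outlier, and returns $\bt_*\ne\bt_0$.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:gard}.

\begin{remark}
Condition \eqref{eq:old} implies the hypothesis of (a) with $s=|S|$. Hence (a) contains the main theorem of \cite{PBT}, and GARD-A makes no false selection in that case either. Part (a) is only a slight refinement of what follows from \cite{Mo}. Part (b) raises the constant $0.03$ obtained from \cite{WS} to $0.296$. Part (c) shows that Theorem \ref{thm:main} is false for the original selection step.
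\end{remark}

\subsection{The presence of both inlier and outlier noise}
The noisy guarantee in \cite{PBT} needs a stronger form of \eqref{eq:old}, and requires every outlier to exceed $(2+\sqrt6)\epsilon_0$. The following bound makes no assumption on the outlier values. In return, it uses a tolerance larger than $\epsilon_0$ and does not assert exact support recovery.

\begin{theorem}\label{thm:noise}
In model \eqref{eq:model}, let $\delta_s^2<1/2$ and run GARD-A with $\epsilon\ge5\epsilon_0/(1-2\delta_s^2)$. Then it makes fewer than $s/4$ false selections, and
\[
\|\X(\bt_*-\bt_0)\|\le2\epsilon,\qquad \|\bu_*-\bu_0\|\le3\epsilon .
\]
In particular, $\|\bt_*-\bt_0\|\le2\epsilon/\sigma_{\min}(\X)$, and every outlier with $|u_i|>3\epsilon$ is selected.
\end{theorem}
The proof is in Appendix \ref{app:noise}.

\section{An example}\label{sec:ex}
The two rules can be compared by hand. Take $m=1$, $n=15$, $s=7$ and $\theta_0=0$. Seven outliers lie at $(x,y)=(1,1)$. The eight clean observations have $y=0$; six have $x=1$, and the others have $x^2=7/6$ and $x^2=49/30$. Then $\delta_7^2=39/79<1/2$.

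This is the construction of Appendix \ref{app:gard} with $w=2$. GARD deletes all eight clean observations and returns $\theta_*=1$.

GARD-A also begins by deleting the point with $x^2=49/30$. Its other scores evolve as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
 & outliers & clean, $x^2=7/6$ & clean, $x=1$\\\hline
after step 1 & 0.968 & 0.714 & 0.612\\\hline
after step 2 & 1 & 0.750 & 0.643\\\hline
\end{tabular}
\end{center}
Steps $2$ to $8$ select the seven outliers, and $\theta_*=0$. The single false selection agrees with the bound $7\varphi(39/79)\approx1.38$.

\section{Conclusions}\label{sec:concl}
Accumulating squared residuals lets sequential deletion recover the regression vector for every principal angle above $45^\circ$, whatever the outlier values. The angle is optimal among all methods, and the number of false selections is optimal among monotone rules. For the original GARD, the best bound on $\delta_s^2$ that guarantees recovery for all $s$ lies between $8/27$ and $2\sqrt3-3$. We have not determined its exact value.

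\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $d=\delta_s^2$. The roots of $4x(1-d-x)=d^2$ are $\varphi=\varphi(d)$ and $\varphi^+=\frac14(1+\sqrt{1-2d})^2$, and $\varphi<\varphi^+\le1-d$. Hence
\begin{equation}\label{eq:q}
q(x):=\frac{d^2}{4(1-d-x)}<x\qquad\text{for }\varphi<x<\varphi^+ .
\end{equation}

Suppose that the algorithm makes $w=\lfloor\varphi s\rfloor+1$ or more false selections. Let $W$ consist of the first $w$ of them, the last being $j_K$. Choose $x$ with $\varphi<x<\min\{\varphi^+,w/s\}$. Set
\[
\xi_{j_K}=xs-(w-1)\in(0,1),\qquad \xi_j=1\quad\text{for } j\in W\setminus\{j_K\}.
\]
These weights sum to $xs$. For $k\le K$, the set $S_{k-1}$ lies in $S\cup(W\setminus\{j_K\})$. So Lemma \ref{lem:key} applies to each of $\br^{(0)},\dots,\br^{(K-1)}$ with the same weights. Multiply \eqref{eq:key1} for $\br^{(k-1)}$ by $\lambda_k$ and sum over $k\le K$. By \eqref{eq:score} and \eqref{eq:q},
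\[
xs=\sum_{j\in W}\xi_jc_j\le q(x)\sum_{i\in S}c_i\le q(x)\,s<xs .
\]
This contradiction shows that there are at most $\varphi s$ false selections.

Now let $K$ be the final step, so that $\br^{(K)}=\mathbf 0$. The vector $\bv=\X(\bt_*-\bt_0)$ vanishes outside $B=S\cup S_K$, and $|B|<5s/4$. Lemma \ref{lem:weights} gives $\|\bv\|^2=\|\bv_B\|^2\le\frac58\|\bv\|^2$. Thus $\bv=\mathbf 0$, so $\bt_*=\bt_0$ and $\bu_*=\by-\X\bt_0=\bu_0$. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
For (a), let $\X$ be a single column of $2s$ ones, so that $\delta_s^2=1/2$. A vector $\by$ with $s$ ones and $s$ zeros is explained with $s$ outliers both by $\theta_0=0$ and by $\theta_0=1$.

For (b), and again in Appendix \ref{app:gard}, we use instances of the following form. Let $m=1$ and $\theta_0=0$. There are $s$ outliers, each with $x_i=y_i=a>0$. The clean observations have $x_j>0$ and $y_j=0$. Suppose that no outlier has been selected yet, and let $h$ be the sum of $x_j^2$ over the unselected clean observations. The fit is then $sa^2/(sa^2+h)$, and
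\begin{equation}\label{eq:scalar}
|r_i|=\frac{a}{sa^2+h}\cdot h\quad(i\in S),\qquad
|r_j|=\frac{a}{sa^2+h}\cdot sa\,x_j\quad(j\text{ clean and unselected}).
\end{equation}

Put $p=\sqrt{w/s}$. The assumption $w<\varphi(d)s$ gives $p<1/2$ and $2p(1-p)<d$. Let $a=p/(1-p)<1$, and note that $sa>w$. Fix $0<\zeta<sa-w$. Take $w$ clean observations with $x_j=1$, and $L$ more with $x_j=b$, where $Lb^2=sa-w-\zeta$ and $L$ is so large that $b<a$. Then
\[
\delta_s^2=\frac{w+(s-w)a^2}{sa^2+sa-\zeta}\ \longrightarrow\ 2p(1-p)\qquad\text{as }\zeta\to0,
\]
so $\delta_s^2\le d$ for small $\zeta$.

We always have $h\le sa-\zeta<sa$. By \eqref{eq:scalar}, as long as no outlier has been selected, each unselected observation with $x_j=1$ has a strictly larger absolute residual than every outlier and every observation with $x_j=b$. By induction, the first $w$ selections of a monotone rule are the clean observations with $x_j=1$. \qed

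\section{Proof of Theorem \ref{thm:gard}}\label{app:gard}
\subsection*{Part (a)}
Use the notation of Appendix \ref{app:main}. Since $\varphi s<1$, we may choose $\varphi<x<\min\{\varphi^+,1/s\}$. Suppose that $S_k\subseteq S$ and $\br=\br^{(k)}\ne\mathbf 0$. For $j\notin S$, apply Lemma \ref{lem:key} with $W=\{j\}$ and $\xi_j=xs$. By \eqref{eq:key2}, $\br_S\ne\mathbf 0$. By \eqref{eq:key1} and \eqref{eq:q},
\[
r_j^2<\|\br_S\|^2/s\le\max_{i\in S}r_i^2 .
\]
So the next selection lies in $S$. Exact recovery follows as at the end of Appendix \ref{app:main}. Sharpness follows from Theorem \ref{thm:opt}(a) for $s\le4$, and from Theorem \ref{thm:opt}(b) with $w=1$ for $s>4$.

\subsection*{Part (b)}
As in \cite{Zhang,WS}, the starting point is the decrease of the residual energy at each step. Here we must also track how the deletions degrade the principal angle. Let
\[
d=\tfrac8{27},\qquad\gamma=\tfrac38,\qquad D=s/d,\qquad T_k=S\setminus S_k,\qquad b_k=k+|T_k|/\gamma .
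\]
Write $E_k=\|\br^{(k)}\|^2$ and $\mu_k=\|\br^{(k)}\|_\infty$. Deleting the largest residual and refitting gives $E_{k+1}\le E_k-\mu_k^2$.

\emph{Step 1: the angle after deletions.} Let $\pi\in[0,1]^n$ equal $1$ on a set $T$, and suppose that $\sum_i(1-\pi_i)+|T|/\gamma\le D$. Take $\beta_i=d/\gamma$ on $T$ and $\beta_i=d(1-\pi_i)$ elsewhere. These weights lie in $[0,1]$ and sum to at most $s$, so Lemma \ref{lem:weights} gives
\begin{equation}\label{eq:budget}
\|\bv_T\|^2\le\gamma\sum_i\pi_iv_i^2\qquad\text{for all }\bv\in\SPAN(\X).
\end{equation}
If also $\pi$ vanishes on $S\setminus T$, then, writing $\bu=\bu_0$,
\begin{equation}\label{eq:lower}
\sum_i\pi_i(u_i-v_i)^2\ge\|\bu_T\|^2-2\langle\bu_T,\bv_T\rangle+\|\bv_T\|^2/\gamma\ge(1-\gamma)\|\bu_T\|^2 .
\end{equation}
When $b_k\le D$, both inequalities apply with $T=T_k$ and $\pi$ the indicator of $S_k^c$.

It suffices to show that $b_k\le D$ throughout the run. Indeed, the final step $k$ then satisfies $k\le D=27s/8$, and \eqref{eq:lower} with $E_k=0$ gives $T_k=\emptyset$. The Least-Squares solution is unique by Lemma \ref{lem:basic}, so it equals $(\bt_0,\bu_0)$.

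\emph{Step 2: an upper bound on the energy.} For $0<z<1$ and $g>0$, let $f_z(g)=[z^2-(1-g)_+^2]/\gamma$. Suppose that $b_k\le D$ and $\mu_k\le\tau$, and put $\bv=\X(\bt^{(k)}-\bt_0)$. On $S_k^c$, the vector $\bu$ is the orthogonal sum of $\br^{(k)}$ and $\bv$. On $T_k$, we have $|v_i|\ge(|u_i|-\tau)_+$. By \eqref{eq:budget},
\begin{equation}\label{eq:upper}
E_k=\|\bu_{T_k}\|^2-\|\bv_{S_k^c}\|^2\le\sum_{i\in T_k}\big(u_i^2-v_i^2/\gamma\big)\le\sum_{i\in T_k}u_i^2\,f_{\sqrt\gamma}\big(\tau/|u_i|\big).
\end{equation}

\emph{Step 3: the first violation.} We have $b_0\le D$. Suppose that $K$ is the first index with $b_{K+1}>D$. A correct selection decreases $b_k$, so $j_{K+1}$ is false and $b_{K+1}=b_K+1$. Put $T=T_K$ and $\alpha=D-b_K\in[0,1)$.

Let $\pi$ be $0$ on $S_K$, $1-\alpha$ at $j_{K+1}$, and $1$ elsewhere. Step 1 applies to $\pi$ and $T$. With $\bv=\X(\bt^{(K)}-\bt_0)$, inequality \eqref{eq:lower} reads $E_K-\alpha\mu_K^2\ge(1-\gamma)\|\bu_T\|^2$. Set $\alpha_l=1$ for $l<K$ and $\alpha_K=\alpha$. Then, for every $k\le K$,
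\begin{equation}\label{eq:tail}
\sum_{l=k}^K\alpha_l\mu_l^2\le E_k-(1-\gamma)\|\bu_T\|^2 .
\end{equation}
Given $\tau>0$, apply \eqref{eq:upper} and \eqref{eq:tail} at the first $k\le K$ with $\mu_k\le\tau$. Since $T\subseteq T_k\subseteq S$ and $f_{\sqrt\gamma}-(1-\gamma)=f_\gamma$, we obtain
\begin{equation}\label{eq:level}
\sum_{0\le l\le K:\ \mu_l\le\tau}\alpha_l\mu_l^2\le\sum_{i\in S\setminus T}u_i^2\big[f_{\sqrt\gamma}(\tau/|u_i|)\big]_++\sum_{i\in T}u_i^2\big[f_\gamma(\tau/|u_i|)\big]_+ .
\end{equation}
If there is no such $k$, the left side is zero and \eqref{eq:level} still holds.

\emph{Step 4: integration.} Integrate \eqref{eq:level} against $2\tau^{-3}\,\mathrm d\tau$ on $(0,\infty)$. As $\mu_l>0$ for $l\le K$, the left side gives $K+\alpha$. On the right, substitute $g=\tau/|u_i|$ and integrate by parts:
\[
\Psi(z):=\int_0^\infty[f_z(g)]_+\frac{2\,\mathrm dg}{g^3}=\frac2\gamma\int_{1-z}^1\frac{1-g}{g^2}\,\mathrm dg=\frac{16}3\Big(\frac z{1-z}+\ln(1-z)\Big).
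\]
We have $\Psi(\sqrt\gamma)=3.3711\ldots$ and $\Psi(\gamma)+1/\gamma=3.3599\ldots$, both less than $27/8=3.375$. Since $S\neq\emptyset$,
\[
D=K+\alpha+\frac{|T|}\gamma\le\Psi(\sqrt\gamma)\,|S\setminus T|+\Big(\Psi(\gamma)+\frac1\gamma\Big)|T|<\frac{27}8|S|\le D .
\]
This contradiction proves (b).

\subsection*{Part (c)}
Use the instances of Appendix \ref{app:opt} with $a=1$. Let $1\le w\le(1-1/\sqrt2)s$. Take $s-1$ clean observations with regressor $1$, and $w$ more with the increasing regressors
\[
z_l=\frac{s}{\sqrt{(s-l)(s-l+1)}}>1,\qquad l=1,\dots,w .
\]
By \eqref{eq:scalar}, GARD selects a clean observation with the largest remaining regressor $x_j$ whenever $sx_j>h$.

Suppose that the unselected clean observations are $z_1,\dots,z_l$ and the $s-1$ ones, and put $t=s-l\ge s/\sqrt2$. The sum of squares telescopes to $h=s^2/t-1$. Since $\sqrt{t(t+1)}<t+\frac12$,
\[
h-sz_l=s^2\Big(\frac1t-\frac1{\sqrt{t(t+1)}}\Big)-1<\frac{s^2}{2t^2}-1\le0 .
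\]
So GARD selects $z_w,\dots,z_1$ in turn. From then on $h\le s-1<s$, and it selects the remaining clean observations. Only the outliers are left, and it stops with $\theta_*=1\ne\theta_0$.

With $H=s/(s-w)$, this design has
\[
\delta_s^2=\frac{H-1+1/H}{H+1-1/s}.
\]
Take $w=\lfloor(2-\sqrt3)s\rfloor$, which is admissible for $s\ge4$. As $s\to\infty$, we get $H\to(1+\sqrt3)/2$ and $\delta_s^2\to2\sqrt3-3$. \qed

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
Let $d=\delta_s^2$, and suppose that there are $w=\lceil s/4\rceil$ or more false selections. Let $W$ consist of the first $w$, the last being $j_K$. Set $\xi_{j_K}=s/4-(w-1)\in(0,1]$ and $\xi_j=1$ on the rest of $W$. Define the seminorm $\|\bv\|_\xi=(\sum_{j\in W}\xi_jv_j^2)^{1/2}$.

For $k\le K$, write $\br=\br^{(k-1)}=\br'+\br''$, where $\br'$ and $\br''$ are the residuals of $\X\bt_0+\bu_0$ and of $\be$ on $[\X\ \I_{S_{k-1}}]$. Then $\|\br''\|\le\epsilon_0$. Since the algorithm has not stopped, $\|\br'\|>\epsilon-\epsilon_0$. Lemma \ref{lem:key} with $x=1/4$ gives
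\[
\|\br'\|_\xi\le d\,\|\br'_S\|,\qquad\|\br'\|\le\sqrt3\,\|\br'_S\| .
\]
As $S$ and $W$ are disjoint, the Cauchy--Schwarz inequality gives $\frac12\|\br''_S\|+\|\br''\|_\xi\le\frac{\sqrt5}2\epsilon_0$. Also $(1-2d)(\epsilon-\epsilon_0)\ge4\epsilon_0$. Therefore
\[
\tfrac12\|\br_S\|-\|\br\|_\xi\ge\frac{1-2d}{2\sqrt3}\,\|\br'\|-\frac{\sqrt5}2\epsilon_0>\Big(\frac2{\sqrt3}-\frac{\sqrt5}2\Big)\epsilon_0\ge0 .
\]
Thus $\|\br^{(k-1)}\|_\xi^2<\frac14\|\br^{(k-1)}_S\|^2$ for all $k\le K$. Multiply by $\lambda_k$ and sum. Since $\lambda_1>0$, \eqref{eq:score} yields
\[
\frac s4=\sum_{j\in W}\xi_jc_j<\frac14\sum_{i\in S}c_i\le\frac s4,
\]
a contradiction. So there are fewer than $s/4$ false selections.

Now let $K$ be the final step, $\br=\br^{(K)}$, $B=S\cup S_K$ and $\bv=\X(\bt_*-\bt_0)$. Lemma \ref{lem:weights} gives $\|\bv_B\|^2\le\frac58\|\bv\|^2$. Outside $B$ we have $\bv=\be-\br$, and $\|\be-\br\|\le\frac65\epsilon$. Hence
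\[
\|\bv\|\le\sqrt{8/3}\cdot\tfrac65\epsilon\le2\epsilon .
\]
Finally, $\bu_*-\bu_0=\be-\br-\bv$ is supported on $B$, so its norm is at most $\frac65\epsilon+2\sqrt{5/8}\,\epsilon\le3\epsilon$. \qed

\end{document}
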